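# Robust and Optimal Ranking on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking from noisy pairwise comparisons when the compared pairs form an arbitrary fixed multigraph and no parametric model is available. For recovery of the top $k$ items, we assume only that a top item beats any other item with probability at least $\frac12+\lambda$, independently across such comparisons. Outcomes within either group may be adversarial, as may all outcomes that involve $h$ exceptional items. For every graph, every top set and every $\lambda\le\frac14$, we determine the optimal Hamming error up to polylogarithmic factors. It is governed by $h+\beta$, where $\beta$ is the largest $b$ for which some $b$ top items and $b$ other items are compared at most $b/\lambda^2$ times. A polynomial-time algorithm attains this error without knowing $\beta$ or $h$. For recovery of a full ranking at any fixed noise level, we determine the minimax Kendall tau error of every simple graph up to polylogarithmic factors, again with a polynomial-time algorithm.

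## 1 Introduction

Suppose that $n$ items are compared in pairs with noisy outcomes, and that we want either the best $k$ items or an ordering of all of them. The analyst seldom chooses which pairs are compared. League schedules and user traffic produce designs in which some pairs meet often and most never meet. The winning probabilities also seldom follow a known formula. This paper concerns the case in which both difficulties are present.

Each difficulty is well understood on its own. Under the Bradley–Terry–Luce (BTL) model, the guarantees for random designs [CS15] have counterparts for semi-random designs [YCOM24, LMS26] and for general graphs [SBB+16, YM26]. Without a parametric model, Shah and Wainwright [SW18] proved that counting wins is optimal when all pairs are sampled at the same rate. Optimal rates under uniform sampling are also known for noisy sorting [BM08, MWR18].

The first open question in [SW18] asks what happens when only specified pairs are observed. The closest work on this question is that of Pananjady et al. [PMM+20]. They showed that two large sets with no comparisons between them prevent accurate ranking. Their upper bounds require the items to be assigned to the vertices at random. To our knowledge, it has remained open whether such sets are essentially the only obstruction on a fixed graph, and whether an efficient algorithm succeeds whenever they are absent.

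We answer both questions in the affirmative. Our results have three features.

- **Optimality.** The upper and lower bounds match, up to polylogarithmic factors, on each individual graph. For top-$k$ recovery, they match at each top set and for all $\lambda\le\frac14$.
- **Robustness.** Top-$k$ recovery needs no transitivity. Error probabilities may vary across pairs, and some items may be entirely corrupted. Adding edges to the design never weakens the guarantees.
- **Efficiency.** The estimators run in polynomial time. They neither compute nor certify the graph parameters that describe their error.

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to particular designs. The proofs are in Section 5, and Section 6 lists open questions.

## 2 Background and problem formulation

### 2.1 Problem statement

Let $G$ be a multigraph on $[n]$, with $n\ge2$ and one edge for each comparison. Let $N_{ij}$ be the number of comparisons between $i$ and $j$. Let $W_{ij}=-W_{ji}$ be the number of these won by $i$ minus the number won by $j$. For disjoint sets, write $e(A,B)=\sum_{i\in A,j\in B}N_{ij}$. Throughout, $L=\lceil\log_2n\rceil+1$, and $c,C$ are positive universal constants that may change between appearances.

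Fix $\lambda\in(0,\frac12]$. Each comparison is *reliable* independently with probability $\frac12+\lambda$. The estimator knows $G$, $\lambda$ and the outcomes, but not which comparisons are reliable. We consider two families of distributions of the outcomes.

- For a set $S$ of known size $k$, the family $\mathcal F(S,\lambda,h)$ is defined by one requirement. There is a set $O$ of at most $h$ exceptional items such that every reliable comparison between $S\setminus O$ and $S^c\setminus O$ is won by its item in $S$.
- For a ranking $\pi$, the family $\mathcal F(\pi,\lambda)$ requires that every reliable comparison be won by the item that $\pi$ ranks higher.

All other outcomes, and the set $O$, may be chosen by an adversary who knows which comparisons are reliable. The errors are measured by the Hamming distance $D_{\rm H}(S,S')=|S\triangle S'|$ and by the Kendall tau distance $D_{\rm KT}$, the number of pairs on which two rankings disagree.

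Call a pair $(A,B)$ of disjoint sets *sparse* if
$$\lambda^2e(A,B)\le\max\{|A|,|B|\},$$
and call it a *hole* if $e(A,B)=0$. Our results involve two parameters:
$$\beta_\lambda(G,S)=\max\{b:\ \text{some sparse pair has } A\subseteq S,\ B\subseteq S^c,\ |A|=|B|=b\},$$
$$\Gamma_\lambda(G)=\max\Big\{\sum_l|A_l||B_l|:\ (A_l,B_l)\text{ are vertex-disjoint sparse pairs}\Big\}.$$
We write $\Gamma_\infty(G)$ for the second maximum when it is restricted to holes.

### 2.2 A range of pairwise comparison models

Suppose that the outcomes are independent and that $i$ beats $j$ with probability $M_{ij}$.

**Noisy sorting.** If the better item wins each comparison with probability at least $\frac12+\lambda$, then the data belong to $\mathcal F(\pi,\lambda)$. This is the class studied in [MWR18]. The family also contains the semi-random edge-flipping model of [MMV13].

**Parametric and strongly stochastically transitive models.** Let $(i)$ denote the item of rank $i$. In these models, the condition $M_{(k-a),(k+a+1)}\ge\frac12+\lambda$ places the data in $\mathcal F(S,\lambda,2a)$. Here $S$ is the usual top set, and the exceptional items are the $2a$ items nearest its boundary.

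**Models without transitivity.** For arbitrary $M$, $S$ and $\lambda$, consider the compared pairs $(i,j)\in S\times S^c$ with $M_{ij}<\frac12+\lambda$. If $h$ items cover all these pairs, then the data belong to $\mathcal F(S,\lambda,h)$. Sets that beat their complement are studied under random sampling in [RGLA15].

The model-free scores $\frac1n\sum_jM_{ij}$ of [SW18] depend on pairs that a fixed graph may never compare. Some structural assumption is therefore unavoidable in our setting.

### 2.3 The elimination algorithm

An exponential-time estimator is easy to describe. Two candidates $S$ and $S'$ predict opposite results for the comparisons between $S\setminus S'$ and $S'\setminus S$. Unless this pair is nearly sparse, the data refute one of them, so any unrefuted candidate is accurate.

To make this efficient, we maintain a convex set of relaxed distributions over candidates. We show that a relaxed distribution with large variance contains two large sets $A,B$ on which it gives weight to both directions of *every* pair. This yields a linear inequality that the truth satisfies and the relaxed distribution violates. We add such inequalities until only points of small variance remain. By convexity, all remaining points are then close to the truth. Section 5.1.1 gives the precise algorithm.

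## 3 Main results

### 3.1 Recovery of the top $k$ items

**Theorem 1.** *Let $G$ be any multigraph and $S$ any set of $k$ items, and put $\beta=\beta_\lambda(G,S)$.*

*(a) The elimination algorithm takes $G$, $k$, $\lambda$ and the outcomes as input, and runs in polynomial time. Under every distribution in $\mathcal F(S,\lambda,h)$, its output satisfies*
$$D_{\rm H}(\widehat S,S)\le C\big(L^6(\beta+1)+Lh\big)$$
*with probability at least $1-n^{-14}$.*

*(b) Conversely, let $\lambda\le\frac14$ and $g=\lfloor c\,(\beta/L+\min\{h,k,n-k\})\rfloor$. For any estimator $\widehat S$, there are a $k$-set $S'$ with $D_{\rm H}(S,S')\le2g$ and a distribution in $\mathcal F(S',\lambda,h)$ under which*
$$\mathbb P\big[D_{\rm H}(\widehat S,S')\ge g\big]\ge\tfrac13 .$$

**Remarks.** First, the Hamming error never exceeds $2\min\{k,n-k\}$. The theorem therefore identifies one plus the optimal error with $1+\beta+\min\{h,k,n-k\}$, up to polylogarithmic factors. Maximizing over $S$ gives the minimax error of the graph.

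Second, the result is local. Only sparse pairs that straddle the true boundary affect the upper bound, and the lower bound uses only top sets near $S$.

Third, the sharp dependence on $\lambda$ in part (b) uses the freedom of the unconstrained outcomes to depend on the others. For constant $\lambda$ this freedom is unnecessary. In a sparse pair $(A,B)$ with sides of size $\beta$, the $\lfloor\lambda^2\beta/2\rfloor$ items of $B$ with the fewest comparisons to $A$ form a hole with half of $A$. Placing a hole at the boundary gives a lower bound of this order even for noiseless, transitive data.

### 3.2 Recovery of the full ranking

**Theorem 2.** *Let $G$ be any multigraph.*

*(a) There is a polynomial-time estimator such that, for every ranking $\pi$ and every distribution in $\mathcal F(\pi,\lambda)$,*
$$D_{\rm KT}(\widehat\pi,\pi)\le L^{C}\big(\Gamma_\lambda(G)+n\big)$$
*with probability at least $1-n^{-14}$.*

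*(b) Conversely, every estimator has worst-case expected error at least $\Gamma_\infty(G)/2$. This holds even if every comparison is correct with probability exactly $\frac12+\lambda$.*

*(c) Suppose that $\pi$ may itself depend on which comparisons are reliable. Then part (a) still holds, and for $\lambda\le\frac14$ every estimator has worst-case expected error at least $c\,\Gamma_\lambda(G)$.*

**Corollary 1.** *If every compared pair is compared at least $r$ times, then*
$$\Gamma_\lambda(G)\le\Big(1+\frac{2}{r\lambda^2}\Big)\big(2\Gamma_\infty(G)+n\big).$$
*In particular, for fixed $\lambda\le\frac14$, the minimax Kendall tau error of every simple graph is $\Gamma_\infty(G)+n$ up to polylogarithmic factors, and it is attained in polynomial time.*

Thus, apart from the additive term $n$, constant noise and a polynomial time limit together cost only a polylogarithmic factor over noiseless comparisons.

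**Detailed comparison to related work.** In Kendall tau terms, the worst-case lower bound of [PMM+20, Theorem 1] is of the order of the largest area $|A||B|$ of a single hole. Corollary 1 shows that the total area of disjoint holes is the right quantity, and supplies the matching upper bound. The two quantities can differ polynomially. For the complete multipartite graph with $\sqrt n$ equal parts, they are of order $n$ and $n^{3/2}$.

Makarychev, Makarychev and Vijayaraghavan [MMV13] work on arbitrary graphs and find an ordering with at most $(1+\delta)\mathrm{OPT}+n\,\mathrm{polylog}\,n$ upsets. This slack grows with the total number of comparisons. It can therefore exceed the number of comparisons that decide the order of two large groups. Our bounds have no such dependence.

Yang and Ma [YM26] give top-$k$ guarantees on every connected graph in terms of algebraic connectivity, assuming the BTL model. Their guarantees can be much stronger than ours when that model holds. Theorem 1(b) shows that connectivity does not suffice without it.

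## 4 Examples

**Example 1 (counting fails).** Divide the items into four equal groups $V_1\succ V_2\succ V_3\succ V_4$. Compare every pair once, and compare each pair in $V_1\times V_2$ and $V_3\times V_4$ ten more times. The graph is regular. Yet with $k=n/2$ and noiseless outcomes, counting wins returns $V_1\cup V_3$ and has error $n/2$. Since $\beta_\lambda\le\lambda^{-2}$, Theorem 1 gives error $O(L^6/\lambda^2)$.

**Example 2 (random designs with arbitrary additions).** Compare each pair a $\mathrm{Bin}(r,p)$ number of times, as in [SW18], and then add any further edges. By a Chernoff bound and a union bound, with high probability the smaller side of every sparse pair has size at most $b=C(\log n+\lambda^{-2})/(pr)$. Hence $\beta_\lambda\le b$ and $\Gamma_\lambda\le nb$. For $r=1$, the minimax rate $n/(p\lambda^2)$ of [MWR18] is thus attained efficiently, up to polylogarithmic factors, whatever edges are added.

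**Example 3 (expanders).** Let $G$ be $d$-regular, with all nontrivial eigenvalues at most $\nu$ in absolute value. The expander mixing lemma gives $\beta_\lambda\le n(\nu+\lambda^{-2})/d$ for every top set.

## 5 Proofs

We first collect the tools shared by both upper bounds. They draw on moment relaxations [Las01], ball growing [LR99], and the generation of cutting planes from a failed rounding [CFLP00]. The use of Grothendieck's inequality to control noise follows [GV16]. Relaxed distributions that are as spread out as possible appear in list-decodable regression [KKK19, RY20].

Fix
$$t_0=10^{-6},\qquad \alpha=t_0^3,\qquad \eta=\alpha/L,\qquad J=L/\eta .$$
We work inside an arbitrary set $U\subseteq[n]$, with $L$ unchanged. Call $S\subseteq U$ *dominant in $U$ with exceptional set $O$* if every reliable comparison between $S\setminus O$ and $U\setminus(S\cup O)$ is won by its item in $S$.

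**Pseudo-sets.** A *pseudo-set* is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most four in the $\{0,1\}$-valued variables $(x_i,o_i)_{i\in U}$. We require $\widetilde{\mathbb E}1=1$. We also require $\widetilde{\mathbb E}f\ge0$ whenever $f$ is a nonnegative function of at most four variables or the square of a quadratic polynomial.

A pseudo-set is described by $O(n^4)$ moments in $[0,1]$, subject to linear and semidefinite constraints. We identify a pair $(S,O)$ with evaluation at its indicator vectors. Define
$$p_i=\widetilde{\mathbb E}x_i,\qquad d_{ij}=\widetilde{\mathbb E}(x_i-x_j)^2,\qquad z_{ij}=\widetilde{\mathbb E}\big[x_i(1-o_i)(1-x_j)(1-o_j)\big],$$
$$u_{ij}=\min\{p_i,p_j\}-\widetilde{\mathbb E}x_ix_j=\tfrac12\big(d_{ij}-|p_i-p_j|\big).$$
Any four variables have a genuine joint distribution. Hence $d$ satisfies the triangle inequality, and
$$|u_{ij}-u_{i'j}|\le d_{ii'},\qquad \min\{z_{ij},z_{ji}\}\ge u_{ij}-\widetilde{\mathbb E}o_i-\widetilde{\mathbb E}o_j. \tag{1}$$

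**Valid inequalities.** The factorization norm $\|\phi\|_{\rm f}$ of a matrix is the minimum of $\max_i\|a_i\|_2\max_j\|b_j\|_2$ over representations $\phi_{ij}=\langle a_i,b_j\rangle$. For disjoint nonempty $A,B\subseteq U$, consider the inequalities
$$\sum_{i\in A,j\in B}\big[(W_{ij}-2\lambda N_{ij})\phi_{ij}+\theta N_{ij}\big]z_{ij}\ \ge\ -\frac{25L(|A|+|B|)}{\theta}, \tag{T}$$
$$\sum_{i\in A,j\in B}(\lambda^2bN_{ij}-1)z_{ij}\ \ge\ -b(|A|+|B|). \tag{D}$$
Here $\theta\in(0,1]$, the matrix $\phi$ is nonnegative with $\|\phi\|_{\rm f}\le1$, and $b\le n$ is a positive integer. We say that an inequality is *violated* if it fails by at least one.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-n^{-14}$, determined by which comparisons are reliable, on which the following holds. For every $U$, every dominant set $S$, together with its exceptional set, satisfies all inequalities (T). It also satisfies (D) whenever $b>\beta_\lambda(G[U],S)$.*

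The next lemma says that no data can support both directions of a well-compared pair of sets.

**Lemma 2.** *Let $0<\delta\le\delta'$. Let $z$ be a matrix on $A\times B$ with entries at least $\eta\delta$ and $\|z\|_{\rm f}\le3\delta$. Let $z'$ be a matrix on $B\times A$ with entries at least $\eta\delta'$ and $\|z'\|_{\rm f}\le3\delta'$. If*
$$\lambda^2\sum_{i\in A,j\in B}N_{ij}z_{ij}\ \ge\ 500L(|A|+|B|)/\eta^2, \tag{2}$$
*then $z$ or $z'$ violates an explicitly computable inequality (T).*

Given a *reference set* $\widehat S\subseteq U$, put $y_i=1-x_i$ for $i\in\widehat S$ and $y_i=x_i$ otherwise. Let $q_i=\widetilde{\mathbb E}y_i$. We call $\widehat S$ and $U\setminus\widehat S$ the two *sides*. For items on the same side,
$$\widetilde{\mathbb E}y_iy_j=\min\{q_i,q_j\}-u_{ij}=\tfrac12(q_i+q_j-d_{ij}). \tag{3}$$
An item is *regular* if $\widetilde{\mathbb E}o_i\le\eta q_i$. A *level of height $\delta$* is a set of regular items on one side with $(1-\eta)\delta<q_i\le\delta$. Using the heights $(1-\eta)^j$, the regular items on one side with $q_i>1/n$ split into at most $J$ levels.

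**Lemma 3.** *(a) The restriction of $z$ to any $A\times B$ has factorization norm at most $1$. If $A\cup B$ consists of regular items on one side with $q_i\le\delta$, then this norm is at most $3\delta$.*

*(b) In a nonempty level $D$ of height $\delta$, one can efficiently find a set $P\subseteq D$ and disjoint sets $A,B\subseteq D$ with two properties. All of $P$ lies within distance $7\alpha\delta$ of one of its items. The sets $A$ and $B$ have size at least $|D\setminus P|/4$, and $u_{ij}\ge3\eta\delta$ on $A\times B$.*

**Lemma 4.** *Let $\mathcal K$ be a set of pseudo-sets, or of pairs of them, defined by polynomially many linear constraints. Let $\Phi$ be one of the concave functions used below. Suppose that a violated inequality (T) or (D) can be found efficiently at every point of $\mathcal K$ with $\Phi\ge\tau$. Then in polynomial time one can add such inequalities to $\mathcal K$ until $\Phi<\tau$ at every remaining point.*

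These four lemmas are proved in Section 5.4. As is customary, we describe the algorithms using exact solutions of convex programs. These are bounded semidefinite programs and our estimates have inverse-polynomial slack, so the approximate solutions given by the ellipsoid method [GLS88] suffice.

### 5.1 Proof of Theorem 1

#### 5.1.1 Proof of part (a)

We prove the bound on $\mathcal E$, simultaneously for every $U$ and every dominant $S\subseteq U$, with $\beta=\beta_\lambda(G[U],S)$.

The algorithm starts with an arbitrary $k$-set $\widehat S$ and with $H=n$, and proceeds in stages. At each stage, let $b=\lfloor c_1H/L^6\rfloor$, where $c_1$ is a small constant. If $b=0$, output $\widehat S$. Otherwise take $\widehat S$ as the reference set, and let $\mathcal K$ consist of the pseudo-sets satisfying
$$\widetilde{\mathbb E}\Big[f\cdot\Big(\sum_jx_j-k\Big)\Big]=0,\qquad \widetilde{\mathbb E}\Big[f\cdot\Big(H-\sum_jy_j\Big)\Big]\ge0,\qquad \sum_j\widetilde{\mathbb E}o_j\le\frac{c_1H}{L} \tag{4}$$
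for all $f\in\{1,x_i,1-x_i: i\in U\}$. Let $\Phi=\sum_ip_i(1-p_i)$.

**Lemma 5.** *At every point of $\mathcal K$ with $\Phi\ge H/100$, one can efficiently find a violated inequality (T), or a violated inequality (D) with the current $b$.*

We prove this lemma in Section 5.1.3. Using Lemma 4, add inequalities until $\Phi<H/100$ throughout $\mathcal K$. If $\mathcal K$ is now empty, output $\widehat S$. Otherwise choose any point of $\mathcal K$, replace $\widehat S$ by the $k$ items with the largest $p_i$, halve $H$, and start the next stage.

Let $H^*=(L^6(\beta+1)+Lh)/c_1$. Suppose that a stage starts with $H\ge H^*$ and $D_{\rm H}(\widehat S,S)\le H$. Then the true pair $(S,O)$ satisfies (4). Since $b>\beta$, it also satisfies every added inequality, by Lemma 1.

The midpoint of the true pair and the chosen point therefore lies in $\mathcal K$. Its value of $\Phi$ is at least $\|p-\mathbf 1_S\|_1/4$, so $\|p-\mathbf 1_S\|_1\le H/25$. The new estimate is a $k$-set nearest to $p$ in $\ell_1$. It is thus within $2H/25\le H/2$ of $S$.

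By induction, the algorithm reaches a stage with $D_{\rm H}(\widehat S,S)\le H<H^*$. From then on the truth may be eliminated. However, (4) always gives $\|p-\mathbf 1_{\widehat S}\|_1\le H$, so a stage moves the estimate by at most $2H$. The remaining stages move it by at most $4H^*$ in total. The final error is at most $5H^*$. ∎

#### 5.1.2 Proof of part (b)

We may assume $g\ge1$. For $c\le\frac12$, either $g\le\min\{h,k,n-k\}$ or $g\le2c\beta/L$.

In the first case, obtain $S'$ from $S$ by exchanging any $g$ items. Let all outcomes follow a ranking with
$$S\cap S'\ \succ\ S\setminus S'\ \succ\ S'\setminus S\ \succ\ \text{the rest}.$$
These data are admissible for $S$. They are also admissible for $S'$, with exceptional set $S\setminus S'$. Every estimate is at distance at least $g$ from one of the two sets, which proves the claim.

In the second case, take a sparse pair $A\subseteq S$, $B\subseteq S^c$ with sides of size $\beta$. Let $B_0$ consist of the $g$ items of $B$ with the fewest comparisons to $A$, so that $e(A,B_0)\le g/\lambda^2$. At least half of the items of $A$ have at most $2g/(\beta\lambda^2)\le4c/(\lambda^2L)$ comparisons with $B_0$. Choose a set $A_0$ of $2g$ such items and group it into $g$ pairs.

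Draw the outcomes between $A_0$ and $B_0$ independently, with $A_0$ winning with probability $\frac12+\lambda$. For $i\in A_0$, let $Y_i$ be its vector of outcomes and $P_i$ the law of $Y_i$. Let $Q_i$ be the corresponding law with winning probability $\frac12-\lambda$, and put $\ell_i=(dQ_i/dP_i)(Y_i)$. From each pair $\{i,i'\}$ select one item, choosing $i$ with probability
$$\psi_i=\tfrac12(1+\ell_i-\ell_{i'})$$
clipped to $[0,1]$. Let $A'$ be the selected set. Let all other outcomes follow a ranking with
$$S\setminus A'\ \succ\ A'\ \succ\ B_0\ \succ\ \text{the rest}.$$
The resulting data belong to $\mathcal F(S,\lambda,0)$.

Now put $S'=(S\setminus A')\cup B_0$. This set wins every comparison with its complement, except possibly those between $B_0$ and $A'$. We compare the law of $(A',(Y_i)_{i\in A'})$ with an *ideal* law. Under the ideal law, the selections are uniform, and the selected vectors are independent with laws $Q_i$.

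Without clipping, $\mathbb E[\psi_i\mid Y_i]=\ell_i/2$, which is exactly the ideal density. Clipping changes the law for one pair, in $L_1$, by at most
$$\mathbb E\big(|\ell_i-\ell_{i'}|-1\big)_+\le\sum_{j\in\{i,i'\}}(P_j+Q_j)\big(|\ell_j-1|>\tfrac12\big).$$
Under either $P_j$ or $Q_j$, the variable $\log\ell_j$ is a sum of at most $4c/(\lambda^2L)$ independent terms. Each term has magnitude at most $8\lambda$ and mean of magnitude at most $16\lambda^2$. For small $c$, Hoeffding's inequality bounds each probability above by $1/(100n)$. The actual and ideal laws are therefore within total variation distance $\frac13$.

Extend the ideal law to all outcomes by using their actual conditional law given $(A',(Y_i)_{i\in A'})$. This preserves the distance. The only random outcomes added are comparisons inside $S'$. Hence, given $A'$, the ideal data belong to $\mathcal F(S',\lambda,0)$. Since $D_{\rm H}(S,S')=2g$,
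$$\mathbb P_{\rm actual}\big[D_{\rm H}(\widehat S,S)\ge g\big]+\mathbb P_{\rm ideal}\big[D_{\rm H}(\widehat S,S')\ge g\big]\ge\tfrac23 .$$
One term is at least $\frac13$. If it is the second, condition on a suitable value of $A'$. ∎

#### 5.1.3 Proof of Lemma 5

Put $\mu=C_2L^4b$ for a large constant $C_2$. Let $A,B$ be disjoint sets of regular items with $q_i\le\delta$. Call $(A,B,\delta)$ a *conflict* if:

- either $\delta=1$ or $A\cup B$ lies on one side;
- $u_{ij}\ge3\eta\delta$ on $A\times B$; and
- $\delta|A|\ge\mu$ and $\delta|B|\ge\mu$.

**Step 1: a conflict gives a violated inequality.** By (1) and Lemma 3(a), the restrictions of $z$ to $A\times B$ and $B\times A$ have entries at least $\eta\delta$ and norm at most $3\delta$. In particular,
$$\sum_{A\times B}z_{ij}\ge\eta\mu(|A|+|B|)/2 .$$
If (D) is not violated, it follows that
$$\lambda^2\sum_{A\times B}N_{ij}z_{ij}\ge\Big(\frac{\eta\mu}{2b}-2\Big)(|A|+|B|).$$
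For large $C_2$ this implies (2), so Lemma 2 gives a violated inequality (T).

The next step examines polynomially many triples. We assume that none of them is a conflict and deduce that $\Phi<H/100$. The *mass* of a set of items is the sum of their values $q_i$.

**Step 2: almost all mass lies in clusters.** Discard the irregular items, whose mass is at most $c_1H/\alpha$ by (4). Discard the items with $q_i\le1/n$, whose mass is at most $1\le c_1H$. Split the rest into at most $2J$ levels, and apply Lemma 3(b) to each level $D$.

Since the resulting triple is not a conflict, $\delta|D\setminus P|<4\mu$. Discard $D\setminus P$, and also discard $P$ if $\delta|P|<\mu$. These last discards have total mass at most $10J\mu\le10C_2c_1H/\alpha$. For small $c_1$, all discarded items together have mass at most $t_0H$. Call the surviving sets $P$ *clusters*.

Consider clusters $P,P'$ of heights $\delta,\delta'$. Let $\bar\delta=\max\{\delta,\delta'\}$ if they lie on the same side, and $\bar\delta=1$ otherwise. If $P\ne P'$, then $(P,P',\bar\delta)$ is not a conflict, so some pair in $P\times P'$ has $u_{ij}<3\eta\bar\delta$. If $P=P'$, the same is true because $u_{ii}=0$. Both clusters have diameter at most $14\alpha\bar\delta$, so (1) gives
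$$u_{ij}\le31\alpha\bar\delta\qquad\text{for all }i\in P,\ j\in P'. \tag{5}$$

**Step 3: small values of $q_i$ carry little mass.** Consider the surviving items on one side with $q_i\in(t/2,t]$. Their clusters have height at most $2t$. By (3) and (5), any two of them satisfy
$$\widetilde{\mathbb E}y_iy_j\ge t/2-62\alpha t\ge t/4 .$$
On the other hand, (4) gives $\sum_j\widetilde{\mathbb E}y_iy_j\le Hq_i\le Ht$. There are thus at most $4H$ such items.

Summing over both sides and over $t=t_0,t_0/2,\dots$ shows that the surviving items with $q_i\le t_0$ have mass at most $16t_0H$. Let $V$ be the set of surviving items with $q_i>t_0$. Since $\sum_iq_i\le H$,
$$|V|\le H/t_0,\qquad \sum_{j\notin V}q_j\le17t_0H. \tag{6}$$

**Step 4: the size constraint bounds the remaining variance.** Let $\Sigma_{ij}=\widetilde{\mathbb E}x_ix_j-p_ip_j$. By (4), every row of $\Sigma$ sums to zero. Also $|\Sigma_{ij}|\le\widetilde{\mathbb E}y_iy_j+q_iq_j$, so $\sum_i|\Sigma_{ij}|\le2Hq_j$. Hence
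$$\sum_{i,j\in V}\Sigma_{ij}=-\sum_{i\in V,\,j\notin V}\Sigma_{ij}\le34t_0H^2 .$$
For all $i$ and $j$,
$$p_i(1-p_i)\,p_j(1-p_j)\le\min\{p_i,p_j\}-p_ip_j=u_{ij}+\Sigma_{ij}.$$
Summing over $V\times V$ and using (5) and (6), we obtain
$$\Big(\sum_{i\in V}p_i(1-p_i)\Big)^2\le\frac{31\alpha H^2}{t_0^2}+34t_0H^2=65t_0H^2 .$$
Finally, $p_i(1-p_i)\le q_i$ for every item. Therefore $\Phi\le(\sqrt{65t_0}+17t_0)H<H/100$. ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 Proof of part (a)

We work on $\mathcal E$. For $U\subseteq[n]$, let $\pi_U(i)$ be the true rank of $i$ within $U$, and write $\Gamma_U=\Gamma_\lambda(G[U])$. Put $\epsilon=1/(4096L)$.

**Lemma 6.** *For every nonempty $U$, one can efficiently compute numbers $\rho_U(i)$ such that $|\rho_U(i)-\pi_U(i)|\le2\epsilon|U|$ for all but $L^C(1+\Gamma_U/|U|)$ items.*

The proof is in Section 5.2.3. Call the items for which this bound fails *lost* in $U$. We use the inequalities $D_{\rm KT}(\sigma,\pi)\le\|\sigma-\pi\|_1\le2D_{\rm KT}(\sigma,\pi)$ from [DG77]. We improve a ranking iteratively, treating each pair according to its current distance, an idea also used in [ABE14].

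Let $\sigma$ be the current ranking, with error $K=D_{\rm KT}(\sigma,\pi)$. For each power of two $s<n$, form the *windows*
$$\{i:\ 2sa<\sigma(i)\le2s(a+2)\},\qquad a=0,1,2,\dots$$
Every pair with $s\le|\sigma(i)-\sigma(j)|<2s$ lies in such a window $U$. Orient the pair according to $\rho_U$, breaking ties arbitrarily. This defines a tournament. Let $\sigma'$ rank the items by their number of wins in it.

We bound the number $X$ of wrongly oriented pairs. There are at most $L$ scales, and the windows of one scale form two families of disjoint sets. Over a disjoint family, $\sum_U\Gamma_U\le\Gamma_\lambda(G)$. The pairs that contain a lost item therefore number at most $L^C(n+\Gamma_\lambda(G))$.

Any other wrongly oriented pair has $|\pi_U(i)-\pi_U(j)|\le16\epsilon s\le s/2$. For one of its two items, the ranks within $U$ under $\sigma$ and $\pi$ must then differ by at least $s/4$. If $\sigma$ has $K_U$ inversions inside $U$, there are at most $8K_U/s$ such items. Each has at most $32\epsilon s$ possible partners, so the window contributes at most $256\epsilon K_U$ pairs. Since $\sum_UK_U\le2LK$,
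$$X\le K/8+L^C(n+\Gamma_\lambda(G)).$$

The vector whose $i$th entry is one plus the number of losses of $i$ is within $2X$ of $\pi$ in $\ell_1$. As in [CFR10], $\sigma'$ is a permutation nearest to this vector. Hence
$$D_{\rm KT}(\sigma',\pi)\le4X\le K/2+L^C(n+\Gamma_\lambda(G)).$$
Starting from any ranking and repeating this step $2L$ times proves the claim. ∎

#### 5.2.2 Proof of parts (b) and (c)

For part (b), take disjoint holes $(A_l,B_l)$ that attain $\Gamma_\infty(G)$. Let one ranking place each $A_l$ immediately above $B_l$, and let a second ranking exchange each of these pairs of blocks. The two rankings agree on every edge, so they induce the same law of the data. Their distance is $\Gamma_\infty(G)$, and the triangle inequality gives the claim.

For part (c), the proof of (a) uses only the event $\mathcal E$, which does not depend on $\pi$.

For the lower bound, take disjoint sparse pairs that attain $\Gamma_\lambda(G)$, with $|A_l|\ge|B_l|$. At least half of the items $i\in A_l$ have at most $2/\lambda^2$ comparisons with $B_l$. For each such item, let $\omega_i$ record which of these comparisons are reliable. Let $P$ be its law and $\bar\omega_i$ its complement.

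Independently, declare $i$ *mobile* with probability $\min\{1,P(\bar\omega_i)/P(\omega_i)\}$. The laws of $\omega_i$ and $\bar\omega_i$ have Kullback–Leibler divergence at most $32$. By the inequality $\sum\min\{P,Q\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [Tsy09, Lemma 2.6], item $i$ is mobile with probability at least $\frac12e^{-32}$. Complementing $\omega_i$ for all mobile items preserves the law of the reliable set, because $\min\{P(\omega),P(\bar\omega)\}$ is symmetric.

Let $\pi_0$ place the mobile items of each $A_l$ immediately above $B_l$, and let $\pi_1$ exchange these blocks. A mobile item wins a comparison with its set $B_l$ exactly when that comparison was originally reliable. All other outcomes follow both rankings. The same data are then admissible for $\pi_0$ with the original reliable set, and for $\pi_1$ with the complemented one. Since $\mathbb E D_{\rm KT}(\pi_0,\pi_1)\ge c\,\Gamma_\lambda(G)$, the triangle inequality completes the proof. ∎

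#### 5.2.3 Proof of Lemma 6

Let $m=|U|$, $b=1+\Gamma_U/m$ and $w=\lceil\epsilon m\rceil$. If $b\ge m/L^{C_3}$ for a large constant $C_3$, then any output satisfies the lemma. We assume otherwise, which also ensures $w\le2\epsilon m$.

For disjoint nonempty $A,B\subseteq U$, we have
$$\lambda^2e(A,B)\ge\frac{|A|^2|B|}{bm}-|A|. \tag{7}$$
To see this, put $a=\lfloor|B|/(1+\lambda^2e(A,B)/|A|)\rfloor$. The $a$ items of $B$ with the fewest comparisons to $A$ form a sparse pair with $A$. Thus $(a+1)|A|\le\Gamma_U+m=bm$, which gives (7).

Let $S_t$ be the true top $t$ items of $U$. For each multiple $t$ of $w$ in $[w,m]$, we shall compute a set $F_t$ with
$$|S_{t-w}\setminus F_t|+|F_t\setminus S_t|\le L^Cb. \tag{8}$$
This suffices. Set $\rho_U(i)=w\cdot|\{t:i\notin F_t\}|$. An item that is counted in none of the at most $1/\epsilon$ bounds (8) satisfies $|\rho_U(i)-\pi_U(i)|\le w$.

**A reference block.** Both $S_{t-w}$ and $S_t$ are dominant in $U$. Section 5.1.1 gives estimates $\widehat S_{t-w}$ and $\widehat S_t$ with error at most $CL^6(\sqrt{\Gamma_U}+1)$. By our assumption on $b$, this is at most $H:=w/(16J)$.

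The block $A_0=\widehat S_t\setminus\widehat S_{t-w}$ has at least $w$ items. At most $H$ of them lie in $S_{t-w}$, and at most $H$ lie outside $S_t$.

Let $\mathcal K$ consist of pairs of pseudo-sets, with reference sets $\emptyset$ and $U$ respectively, each satisfying
$$\widetilde{\mathbb E}o_i=0,\qquad \sum_{j\in A_0}\widetilde{\mathbb E}y_iy_j\le Hq_i\qquad\text{for all }i. \tag{9}$$
Primes refer to the second pseudo-set. The true pair $(S_{t-w},S_t)$ lies in $\mathcal K$ and satisfies all inequalities (T). Put $\Phi=\sum_i\min\{q_i,q_i'\}$.

**Finding a violated inequality.** Suppose that $\Phi\ge\tau\ge8$, and let $\delta_0=\tau/(8m)\ge1/n$.

*Case I: at least $w/4$ items of $A_0$ have $q_i>\delta_0$, or the same holds for $q'$.* The two possibilities are symmetric, so consider $q$. There is a level $D\subseteq A_0$ of height $\delta>\delta_0$ with $|D|\ge w/(4J)=4H$. Apply Lemma 3(b) to it.

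By (3), the centre $i$ of $P$ has $\widetilde{\mathbb E}y_iy_j\ge\delta/2$ for all $j\in P$. Hence (9) gives $|P|\le2H$, and the sets $A,B$ have size at least $H/2$. By (1) and Lemma 3(a), the restrictions of $z$ to $A\times B$ and $B\times A$ meet the entry and norm conditions of Lemma 2, with $\delta'=\delta$.

*Case II: otherwise.* The set $A=\{j\in A_0:q_j,q'_j\le\delta_0\}$ has at least $w/2$ items. The items with $\min\{q_i,q'_i\}\le4\delta_0$ contribute at most $\tau/2$ to $\Phi$. Group the other items by the dyadic ranges $q_i\in(\delta/2,\delta]$ and $q'_i\in(\delta'/2,\delta']$. Some group $B$ has $\min\{\delta,\delta'\}|B|\ge\tau/(2L^2)$. For $i\in B$ and $j\in A$,
$$z_{ij}\ge q_i-q_j\ge3\delta/8,\qquad z'_{ji}\ge q'_i-q'_j\ge3\delta'/8 .$$
By Lemma 3(a), these two matrices meet the entry and norm conditions of Lemma 2. The one with the smaller scale takes the first role.

In both cases, $|A|\ge m/L^C$ and $\min\{\delta,\delta'\}|B|\ge\tau/L^C$. By (7), the left side of (2) is at least
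$$\eta\min\{\delta,\delta'\}\,\lambda^2e(A,B)\ \ge\ m\Big(\frac{\tau}{L^Cb}-1\Big).$$
Thus (2) holds, and we find a violated inequality, whenever $\tau\ge L^{C_4}b$ for a suitable constant $C_4$.

**Decoding.** Try $\tau=8,16,32,\dots$ in the procedure of Lemma 4, abandoning a value if the search above finds no violated inequality. The procedure succeeds for some $\tau\le2L^{C_4}b$. Only inequalities (T) are added, so the true pair remains in $\mathcal K$. We now have
$$\max_{\mathcal K}\ \min_{f\in[0,1]^U}\ \sum_i\big[(1-f_i)q_i+f_iq'_i\big]=\max_{\mathcal K}\Phi<\tau .$$
By the minimax theorem, a single vector $f$ makes the sum less than $\tau$ throughout $\mathcal K$. It can be computed by convex programming. Put $F_t=\{i:f_i\ge\frac12\}$. Evaluating the sum at the true pair bounds the left side of (8) by $2\tau$. ∎

### 5.3 Proof of Corollary 1

Let $(A,B)$ be sparse with $|A|\ge|B|\ge1$, and put $\kappa=1/(r\lambda^2)$. At most $\kappa|A|$ pairs in $A\times B$ are compared. Let $a=\lfloor|B|/(1+2\kappa)\rfloor$. The $a$ items of $B$ with the fewest neighbours in $A$ have at most $|A|/2$ such neighbours in total. This gives a hole of area at least $a|A|/2$, while $|A||B|\le(1+2\kappa)(a+1)|A|$. Summing over disjoint sparse pairs proves the inequality.

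The minimax claim follows from Theorem 2(a) and (b), together with a lower bound of order $n$. For the complete graph, [MWR18, Theorem 1] gives the minimax risk $\min\{n/\lambda^2,n^2\}$ up to constants. Deleting edges cannot reduce the minimax risk. ∎

### 5.4 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $\Xi_{ij}$ be the number of reliable comparisons between $i$ and $j$, minus the number of unreliable ones, minus $2\lambda N_{ij}$. Let $\mathcal E$ be the event that
$$\sum_{i\in A,j\in B}s_is_j\Xi_{ij}\le5\sqrt{L(|A|+|B|)\,e(A,B)}$$
for all disjoint $A,B$ and all signs $s_i\in\{\pm1\}$. With $|A|+|B|=m$, there are at most $(2n)^{m}2^m$ choices. By Hoeffding's inequality, each fails with probability at most $e^{-12.5Lm}$. Summing over $m\ge2$ gives $\mathbb P(\mathcal E^c)\le n^{-14}$.

Grothendieck's inequality (see [AN06]) states that
$$\Big|\sum\Xi_{ij}\phi_{ij}\Big|\le2\|\phi\|_{\rm f}\max_s\sum s_is_j\Xi_{ij},$$
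where the sums run over a product of two disjoint sets.

For a dominant set, $z$ restricted to $A\times B$ is the indicator of $A'\times B'$, where $A'=(A\cap S)\setminus O$ and $B'=B\setminus(S\cup O)$. On this rectangle, $W_{ij}-2\lambda N_{ij}\ge\Xi_{ij}$. Put $e'=e(A',B')$. Since $\phi\ge0$, the left side of (T) is at least
$$\theta e'-10\sqrt{L(|A|+|B|)e'}\ \ge\ -25L(|A|+|B|)/\theta .$$

If $A'$ or $B'$ has fewer than $b$ items, then $|A'||B'|\le b(|A|+|B|)$ and (D) holds. Otherwise, every $b\times b$ subrectangle of $A'\times B'$ has more than $b/\lambda^2$ comparisons. Averaging over these gives $\lambda^2be'\ge|A'||B'|$, and (D) holds again. ∎

**Proof of Lemma 2.** Put $m=|A|+|B|$ and $\theta=\lambda\eta/3$. Define $\phi_{ij}=z'_{ji}/(3\delta')$ and $\phi'_{ji}=z_{ij}/(3\delta)$. Both matrices have norm at most one and entries at least $\eta/3$.

Let $R$ be the left side of (T) for $z$ with $(A,B,\phi)$. Let $R'$ be the left side for $z'$ with $(B,A,\phi')$. Because $W_{ij}=-W_{ji}$, the outcomes cancel:
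$$\frac{R}{3\delta}+\frac{R'}{3\delta'}=\sum N_{ij}\big[\theta(\phi_{ij}+\phi'_{ji})-4\lambda\phi_{ij}\phi'_{ji}\big]\le-\frac{\theta}{3\delta}\sum N_{ij}z_{ij}.$$
The inequality uses $4\lambda\phi_{ij}\phi'_{ji}\ge2\theta(\phi_{ij}+\phi'_{ji})$. If neither inequality is violated, then $R,R'\ge-26Lm/\theta$. Since $\delta\le\delta'$, this gives $\theta^2\sum N_{ij}z_{ij}\le52Lm$, contradicting (2). ∎

**Proof of Lemma 3.** (a) The form $\langle f,f'\rangle=\widetilde{\mathbb E}ff'$ is positive semidefinite on quadratic polynomials. Put $a_i=x_i(1-o_i)$ and $b_j=(1-x_j)(1-o_j)$. Then $z_{ij}=\langle a_i,b_j\rangle$, and both vectors have length at most one.

If the items lie outside $\widehat S$, write $z_{ij}=\widetilde{\mathbb E}a_i-\langle a_i,1-b_j\rangle$. Here $\|a_i\|^2=\widetilde{\mathbb E}a_i\le\delta$ and $\|1-b_j\|^2\le q_j+\widetilde{\mathbb E}o_j\le2\delta$. The norm is therefore at most $\delta+\sqrt2\,\delta\le3\delta$. If the items lie in $\widehat S$, argue in the same way with $z_{ij}=\widetilde{\mathbb E}b_j-\langle1-a_i,b_j\rangle$.

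(b) Put $r_0=7\eta\delta$. Pick an item of $D$, and let $D_j$ be the closed ball of radius $jr_0$ around it among the items not yet removed. Take the least $j\ge0$ with $|D_{j+1}|\le2|D_j|$, so that $j+1\le L$. Remove $D_{j+1}$ as a *piece*, call $D_j$ its *core*, and repeat until $D$ is exhausted.

Every piece has radius at most $Lr_0=7\alpha\delta$. Items in different cores have $d_{ij}>r_0$ and $|p_i-p_j|\le\eta\delta$, so $u_{ij}\ge3\eta\delta$.

List the pieces in decreasing order of size, and let $P$ be the first. The odd-numbered pieces contain at least $|D\setminus P|/2$ items in total, and so do the even-numbered ones. Let $A$ and $B$ be the unions of their respective cores. ∎

**Proof of Lemma 4.** Let $Z_t$ be the moment vector of least Euclidean norm in the current convex set $\mathcal K\cap\{\Phi\ge\tau\}$. Add an inequality that $Z_t$ violates, and repeat until this set is empty.

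The sets are nested, so $\|Z_{t+1}\|^2\ge\|Z_t\|^2+\|Z_{t+1}-Z_t\|^2$. The coefficients on the left sides of (T) and (D) are polynomially bounded in $n$ and the number of comparisons. Each violation is at least one, so $\|Z_{t+1}-Z_t\|$ is at least inverse polynomial. Since $\|Z_t\|^2=O(n^4)$, there are polynomially many steps. ∎

## 6 Discussion

On a fixed comparison graph, the worst-case accuracy of nonparametric ranking is controlled by pairs of sets that are rarely compared with each other. Up to polylogarithmic factors, a polynomial-time algorithm meets the limit that these pairs impose.

Several questions remain. Our algorithms solve large semidefinite programs and lose many logarithmic factors, so they are not practical as stated. It would be valuable to obtain the same guarantees from a method closer to counting. For the full ranking, our bounds match on every graph for constant $\lambda$, and for all $\lambda\le\frac14$ in the model of Theorem 2(c), up to polylogarithmic factors and the additive term $n$. We have not determined the dependence on a vanishing $\lambda$ for every graph when the ranking is fixed in advance. Finally, the general allowed-set requirements of [SW18] can forbid even one badly misplaced item, and Hamming bounds do not cover them.

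## References

[ABE14] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.

[AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[BM08] M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[CFLP00] R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[CFR10] D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Trans. Algorithms*, 2010.

[CS15] Y. Chen and C. Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. *ICML*, 2015.

[DG77] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

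[GV16] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[KKK19] S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

[LMS26] D. Lee, A. Makur and J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

[LR99] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[MMV13] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Sorting noisy data with partial information. *ITCS*, 2013.

[MWR18] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018. arXiv:1710.10388.

[PMM+20] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217; journal version in *Ann. Statist.*, 2020.

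[RGLA15] A. Rajkumar, S. Ghoshal, L.-H. Lim and S. Agarwal. Ranking from stochastic pairwise preferences: Recovering Condorcet winners and tournament solution sets at the top. *ICML*, 2015.

[RY20] P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

[SBB+16] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 2016.

[SW18] N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. *JMLR*, 2018. arXiv:1512.08949.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[YCOM24] Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.

[YM26] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
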